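# Irredundant Subspace Recurrences of Arbitrary Length: Rigidity for Analytic Objectives and a Smooth Three-Term Exception

Claude

*Autonomous unpublished manuscript*

Three-term and supermemory gradient methods add older gradients or steps to the search plane of the conjugate gradient method. We ask whether these vectors enlarge the class of convex functions on which the method can reproduce exact minimization over all previous gradients. We treat windows of any length \(p\) that are irredundant, meaning that their vectors are independent on quadratics. This includes one step with any number of gradients, and one gradient with any number of steps. Let \(f\) be real analytic with positive definite Hessian, and let the Hessian \(A\) at the minimizer \(x^*\) have at least \(5p+3\) distinct eigenvalues (four suffice for three-term subspaces). We prove that such a window reproduces the optimal iterates from every starting point if and only if \(x-x^*\) always lies in the span of \(\nabla f(x)\) and \(A^{-1}\nabla f(x)\). In that case, two terms already suffice. Analyticity cannot be dropped: we construct \(C^\infty\) convex functions for which three terms suffice from every starting point and two do not.

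## 1. Introduction

Conjugate gradient (CG) methods are standard tools for the unconstrained problem
\[
\min_{x\in\mathbb R^n} f(x). \tag{1}
\]
With \(g_k=\nabla f(x_k)\) and \(s_k=x_{k+1}-x_k\), they take the form
\[
s_k=\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}; \tag{2}
\]
see [1–3]. On a strictly convex quadratic, this short recurrence produces the *optimal iterates*
\[
x_{k+1}=\arg\min\{f(x):x\in x_0+G_k\},\qquad G_k=\operatorname{Span}\{g_0,\dots,g_k\}. \tag{3}
\]
For general smooth convex functions, the iterates (3) still terminate within \(n\) steps, and Drori and Taylor [4] showed that they have the best possible worst-case rate. However, they require all previous gradients.

Subspace techniques lie between (2) and (3). Miele and Cantrell [5] and Yuan and Stoer [6] searched the plane \(\operatorname{Span}\{g_k,s_{k-1}\}\). Cragg and Levy [7] added older steps. The TCGS method of Yao, Wu, Yang, and Xu [8] uses
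\[
\operatorname{Span}\{g_k,s_{k-1},g_{k-1}\}. \tag{4}
\]
This subspace also contains every three-term CG direction whose third vector is \(g_k-g_{k-1}\), such as that of Andrei [9]. A basic question is whether the extra vectors recover property (3) on more functions.

For linear systems, the corresponding question was settled by Faber and Manteuffel [10]; see also [11]. Their theorem implies that, for a matrix with sufficiently many distinct eigenvalues, an optimal recurrence of a given length exists only if the classical one does. In nonlinear optimization, finite termination is known for modified CG methods on nonlinear scalings of a quadratic [12, 13] and on conic functions [14]. These results give sufficient conditions. Kuruzov, Dorofeev, and Gasnikov [15] proved that bounded windows are not accelerated in the worst case, but this does not identify the functions on which a window loses nothing.

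We prove three results for irredundant windows of length \(p\), defined in Section 3. The subspace (4) has \(p=1\). Throughout, \(f\) has a minimizer and a positive definite Hessian.

1. Let \(f\) be analytic, with at least \(5p+3\) distinct Hessian eigenvalues at the minimizer (\(p+3\) if \(p\le1\)). If the window reproduces (3) from every starting point, then so does the two-term recurrence, and these functions have an explicit description (Theorem 1).
2. Let \(f\) be \(C^3\), with at least \(p+3\) distinct Hessian eigenvalues at some point. If the window reproduces (3) for all linear perturbations of \(f\) that have a minimizer, then \(f\) is quadratic (Theorem 2).
3. Among \(C^\infty\) functions, the subspace (4) is strictly more powerful than the plane (Theorem 3).

Theorem 1 is the main result. For \(p\ge2\), linearization at a quadratic does not suffice to prove it, because the linearized condition has additional solutions. We exclude them by showing that certain Hessian entries are rational functions of the eigenvalues and then bounding their degree.

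Section 2 derives the optimal search direction for a class of nonquadratic functions. Section 3 describes the algorithms under study. Section 4 proves the rigidity theorems, and Section 5 constructs the smooth example.

## 2. Derivation of the Search Direction

**Assumption 1.** The function \(f\) is twice continuously differentiable, \(\nabla^2f(x)\) is positive definite for every \(x\), and \(f\) has a minimizer \(x^*\).

We translate so that \(x^*=0\) and \(f(0)=0\), and write \(A=\nabla^2f(0)\) and \(B=A^{-1}\). The iterates (3) exist and are characterized by
\[
x_k-x_0\in G_{k-1},\qquad g_k\perp G_{k-1}. \tag{5}
\]
Unless stated otherwise, \(x_k,g_k,s_k\) refer to these iterates. The relevant class of functions is defined by
\[
x\in\operatorname{Span}\{B\nabla f(x),\nabla f(x)\}. \tag{6}
\]

**Lemma 1.** *If (6) holds at every iterate, then \(s_k\in\operatorname{Span}\{g_k,s_{k-1}\}\) for all \(k\ge1\).*

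*Proof.* Write \(x_k=a_kBg_k+\sigma_kg_k\), and put \(\hat g_k=a_kg_k\) and \(b_k=\hat g_k^Tx_0\). The symmetry of \(B\) and (5) give
\[
\hat g_j^Tx_k=\hat g_k^Tx_j=b_k,\qquad \hat g_j^Ts_k=b_{k+1}-b_k\qquad(j\le k). \tag{7}
\]
If \(a_k=0\), the minimizer lies on \(x_k+\mathbb Rg_k\). Then \(s_k\) is parallel to \(g_k\) and is the last step. Otherwise \(a_0,\dots,a_k\) are all nonzero, and
\[
s_k=(b_{k+1}-b_k)\sum_{j\le k}\frac{\hat g_j}{\|\hat g_j\|^2}. \tag{8}
\]
The same formula holds for \(s_{k-1}\ne0\), which proves the claim. ∎

For quadratics, this derivation from orthogonality appears in Ek and Forsgren [16]. In that case \(a_k=1\), and \(b_k=g_k^TBg_k\) decreases strictly to zero.

Condition (6) holds for the nonlinear scalings of [12, 13]. It also holds for the analytic function
\[
f(x)=\min_y\left\{\tfrac12y^TAy+\tfrac34\|x-y\|^{4/3}\right\},
\]
whose gradient \(g\) satisfies \(x=Bg+\|g\|^2g\).

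## 3. The Subspace Algorithm

A *window of length \(p\)* is a pair of sets with \(0\in I\subset\{0,\dots,p\}\) and \(1\in J\subset\{1,\dots,p+1\}\). It defines
\[
\Omega_k=\operatorname{Span}\big(\{g_{k-i}:i\in I\}\cup\{s_{k-l}:l\in J\}\big), \tag{9}
\]
where vectors with negative indices are omitted.

**Algorithm 1.**

- Step 1: choose \(x_0\), and set \(k=0\).
- Step 2: if \(g_k=0\), stop.
- Step 3: let \(x_{k+1}\) minimize \(f\) on \(x_k+\Omega_k\).
- Step 4: increase \(k\) by one, and return to Step 2.

The window is *exact at \(x_0\)* if the optimal iterates from \(x_0\) satisfy \(s_k\in\Omega_k\) for all \(k\). Equivalently, Algorithm 1 generates the optimal iterates. If the window is not exact, then no choice of coefficients in (9) generates them, whatever model or line search is used.

The window is *irredundant* if, for any two consecutive elements \(l<l'\) of \(J\), there is an integer \(i\notin I\) with \(l\le i<l'\). By (8), this says that the vectors in (9) are independent along linear CG for \(k\ge p+2\), until termination. Every window with \(J=\{1\}\) or \(I=\{0\}\) is irredundant, including those of [5–9].

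## 4. Rigidity Analysis

Fix an irredundant window of length \(p\). Let \(\lambda_1,\dots,\lambda_\nu\) be the distinct eigenvalues of \(A\), suppose that \(\nu\ge p+3\), and put \(q_l(g)=g^TA^lg\).

**Assumption 2.** The function \(f\) is real analytic on \(\mathbb R^n\).

We first express exactness by determinants. For each pair of consecutive elements of \(J\), choose one integer \(i\) as in the definition of irredundancy. Let \(I'\) be the set of these integers. For \(i<j\le k-p-1\), define
\[
\mu_{ijk}=\det\big(g_a^Ts_c\big),\qquad a\in\{i,j\}\cup(k-I'),\quad c\in\{k\}\cup(k-J).
\]
Each \(g_a\) is orthogonal to the gradients listed in (9). Hence \(s_k\in\Omega_k\) implies \(\mu_{ijk}=0\).

**Lemma 2.** *Consider a linear CG sequence whose indices include \(j,\dots,N\), with \(g_{N-1}\ne0=g_N\). Let \(Y_j,\dots,Y_N\) be numbers with \(Y_N=0\). Suppose that, for \(j+p+1\le k\le N-1\), the above determinant vanishes when row \(i\) is replaced by \((Y_{c+1}-Y_c)\). Then \(Y_k/b_k\) is independent of \(k\) for \(j+p\le k\le N-1\).*

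*Proof.* Put \(\Delta_c=b_{c+1}-b_c\ne0\). In the other rows, \(g_a^Ts_c\) equals \(\Delta_c\) for \(a\le c\) and zero for \(a>c\). By the choice of \(I'\), these rows form a nonsingular triangular matrix on the columns \(k-J\), after reordering. Their null space is spanned by the vector with entries \(1/\Delta_k\) and \(-1/\Delta_{k-1}\) in columns \(k\) and \(k-1\).

The hypothesis therefore says that \((Y_{k+1}-Y_k)/\Delta_k\) is constant for \(j+p\le k\le N-1\). Summing backward from \(Y_N=b_N=0\) gives the claim. ∎

Let \(F\) be the convex conjugate of \(f\). It is analytic near zero, its Taylor series starts with \(\frac12q_{-1}\), and \(x_k=\nabla F(g_k)\). For any germ \(F\) of this form, put \(F_\varepsilon(g)=\varepsilon^{-2}F(\varepsilon g)\).

Call \(t\) *full* if it has a nonzero component in every eigenspace of \(A\). Linear CG with full \(g_0=t\) takes exactly \(\nu\) steps. The Jacobian of (5) with respect to \(g_k\in G_{k-1}^\perp\) is a compression of the Hessian, so it is nonsingular. By the implicit function theorem, (5) defines \(g_1,\dots,g_\nu\) for functions near \(\frac12q_{-1}\), with analytic dependence on analytic parameters.

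We call \(F\) *admissible* if, for every full \(t\) and all sufficiently small \(\varepsilon\), the trajectory of \(F_\varepsilon\) from \(g_0=t\) has \(\mu_{01k}=0\) for \(p+2\le k\le\nu-1\). The following germs are admissible:

- the conjugate of \(f\), if the window is exact at all points near zero;
- \(F\circ U\), if \(F\) is admissible and \(U\) is an orthogonal matrix commuting with \(A\);
- every polynomial in \(q_{-1},q_0\) whose lowest term is \(\frac12q_{-1}\), since (7) makes rows 0 and 1 proportional.

For a polynomial \(h\), define along the linear CG sequence from \(t\)
\[
Y_k=(g_0-g_1)^T\nabla h(g_k)-g_k^T\big(\nabla h(g_0)-\nabla h(g_1)\big),\qquad
\mathcal E_k[h]=\frac{Y_k}{b_k}-\frac{Y_{k+1}}{b_{k+1}}.
\]

**Lemma 3.** *Let \(F,\tilde F\) be admissible, with \(F-\tilde F=h+O(\|g\|^{D+1})\) and \(h\) homogeneous of degree \(D\ge3\). Then, for every full \(t\),*
\[
\mathcal E_k[h]=0\qquad(p+1\le k\le\nu-2). \tag{10}
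\]

*Proof.* First suppose that \(x=Bg+\delta w_\delta(g)\), where \(w_\delta\to\nabla h\) in \(C^1\) on bounded sets. For \(k\ge1\), we have \(g_k^Tx_0=g_k^Tx_1\), and hence
\[
(g_0-g_1)^Tx_k=\delta\left[(g_0-g_1)^Tw_\delta(g_k)-g_k^T\big(w_\delta(g_0)-w_\delta(g_1)\big)\right]. \tag{11}
\]
The bracket tends to \(Y_k\), and \(Y_\nu=0\). Subtracting row 1 from row 0 shows that \(\mu_{01k}/\delta\) tends to the determinant in Lemma 2. Thus (10) holds if all these limits are zero.

Now put \(h_\varepsilon(g)=\varepsilon^{-D}(F-\tilde F)(\varepsilon g)\). Let \(\mu(\varepsilon,\delta)\) be the value of \(\mu_{01k}\) for \(\tilde F_\varepsilon+\delta h_\varepsilon\). This analytic function vanishes for \(\delta=0\) and for \(\delta=\varepsilon^{D-2}\). Therefore \(\partial_\delta\mu(0,0)=0\), and the first paragraph applies. ∎

**Lemma 4.** *A homogeneous polynomial \(h\) of degree \(D\ge3\) that satisfies (10) is a polynomial in \(q_{-1},\dots,q_{\max(p-1,0)}\).*

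*Proof.* Until the last step, assume that \(n=\nu\) and \(A\) is diagonal. With \(u_k=g_k/b_k-g_{k+1}/b_{k+1}\),
\[
\mathcal E_k[h]=(g_0-g_1)^T\left(\frac{\nabla h(g_k)}{b_k}-\frac{\nabla h(g_{k+1})}{b_{k+1}}\right)-u_k^T\big(\nabla h(g_0)-\nabla h(g_1)\big). \tag{12}
\]
Condition (10) is linear in \(h\) and invariant under changes of coordinate signs. We may therefore assume that \(h\) is even or odd in each variable.

*Step 1: one large coordinate.* Write \(t=(t_1,t')\), and let \(A'\) be the corresponding block of \(A\). Fix \(t'\) with nonzero entries, and let \(\theta=1/t_1\to0\). Put \(z=t'-A't'/\lambda_1\). For \(1\le k\le\nu-1\), the point \(x_k\) minimizes \(x^TAx\) on
\[
(0,A'^{-1}z)+\operatorname{Span}\{(1,\theta t'),(0,z),\dots,(0,A'^{k-2}z)\}.
\]
This affine space is analytic in \(\theta\) at zero. Hence
\[
g_k=(0,z_{k-1})+O(\theta),
\]
where \(z_0=z,z_1,\dots\) are the CG gradients for \(A'\).

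Likewise \(u_k=(0,u_k')+O(\theta)\). The vectors \(u'_{p+1},\dots,u'_{\nu-2}\) are independent. By (7) and orthogonality, they are orthogonal to
\[
\mathcal K=\operatorname{Span}\{A'^lz:-1\le l\le p-1\}.
\]
Counting dimensions, they span \(\mathcal K^\perp\).

Suppose that \(h\) has degree \(e\ge2\) in \(t_1\), with leading coefficient \(h_e(t')\). Then (12) equals
\[
-t_1^e\,u_k'^T\nabla h_e(t')+O(t_1^{e-1}).
\]
Thus boundedness of the expressions in (10) already implies \(\nabla h_e(t')\in\mathcal K\). Equivalently,
\[
\sum_{j\ge2}\frac{\zeta_j}{t_j}\,\partial_jh_e=0
\quad\text{whenever}\quad
\sum_{j\ge2}\zeta_j\lambda_j^l(\lambda_j-\lambda_1)=0\quad(-1\le l\le p-1). \tag{13}
\]

Any \(p+1\) columns of the system for \(\zeta\) are independent, and \(\nu-1\ge p+2\). So any prescribed \(\zeta_j\) can be taken nonzero. If \(h_e\) were odd in \(t_j\), the lowest power of \(t_j\) in (13) could not cancel. Hence \(h_e\) is a polynomial in the squares \(t_j^2\). By (13), it is then a polynomial in the forms \(q_{l+1}-\lambda_1q_l\), \(-1\le l\le p-1\). The same reasoning applies with any coordinate in place of \(t_1\).

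*Step 2: odd variables.* Suppose that \(h\ne0\), and let \(S\ne\emptyset\) be the set of indices in which it is odd. By Step 1, degree at least two in \(t_i\) forces \(S=\{i\}\). After relabeling and scaling, either \(h=t_1^D\), or \(h=\prod_{j\in S}t_j\) with \(1\in S\).

For \(h=t_1^D\), the relation \(u_k^Tt=0\) turns (12) into
\[
Dt_1^{D-2}\big(u_k'^Tt'+O(\theta)\big)+o(1).
\]
Hence \(t'\in\mathcal K\). There is then a polynomial \(\pi\) of degree at most \(p\) such that \(\lambda-(\lambda-\lambda_1)\pi(\lambda)\) vanishes at \(\lambda_2,\dots,\lambda_\nu\). Having at least \(p+2\) roots, it vanishes identically. This is false at \(\lambda_1\).

For the product, let \(t_1\to0\) instead. The last nonzero gradient is
\[
g_{\nu-1}=\kappa t_1e_1+O(t_1^2),\qquad \kappa=\prod_{j\ge2}(1-\lambda_1/\lambda_j)\ne0,
\]
where \(e_1\) is the first coordinate vector. Since \(D\ge3\), the vector \(\nabla h(g_{\nu-1})/b_{\nu-1}\) is bounded. Multiplying \(\mathcal E_{\nu-2}[h]=0\) by \(t_1\) therefore gives \(\partial_1h(g_0)=\partial_1h(g_1)\) at \(t_1=0\). That is,
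\[
\prod_{j\in S\setminus\{1\}}(1-\alpha\lambda_j)=1,\qquad \alpha=\frac{\|t'\|^2}{t'^TA't'}.
\]
This is impossible, because \(\alpha\) ranges over an interval.

*Step 3: even polynomials.* Let \(\mathcal P\) be the algebra generated by \(q_{-1},\dots,q_p\). For \(H\in\mathcal P\), write \(\nabla H(g)=\sum_l\tau_l(g)A^lg\), where \(\tau_l=2\,\partial H/\partial q_l\). Linear CG satisfies \(g_i^TBg_k=b_k\) for \(i\le k\), and \(g_i^TA^lg_k=0\) for \(0\le l<k-i\). Consequently \(\mathcal E_k[H]=0\) for \(k>p+1\), and
\[
\mathcal E_{p+1}[H]=\big(\tau_p(g_1)-\tau_p(g_{p+1})\big)\frac{g_1^TA^pg_{p+1}}{b_{p+1}}. \tag{14}
\]

This is bounded as \(t_1\to\infty\), so Step 1 still applies after subtracting an element of \(\mathcal P\) from \(h\). Subtracting \(q_0^{e/2}h_e\) lowers the degree in \(t_1\). Repeating this, we write \(h\) as an element of \(\mathcal P\) plus a polynomial independent of \(t_1\).

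In the variables \(y_i=t_i^2\), it follows that \(\partial h/\partial y_i\in\mathcal P\) for every \(i\). Let \(\partial_\zeta=\sum_i\zeta_i\,\partial/\partial y_i\) annihilate \(q_{-1},\dots,q_p\). All partial derivatives of \(\partial_\zeta h\) then vanish. Since \(\partial_\zeta h\) is homogeneous of positive degree, it is zero. Thus \(h\in\mathcal P\).

*Step 4: removal of \(q_p\) for \(p\ge1\).* Since \(g_1^TA^pg_{p+1}\ne0\), equation (14) with \(H=h\) gives \(\tau_p(g_1)=\tau_p(g_{p+1})\). Letting \(t_1\to\infty\), we obtain \(\tau_p(0,z_0)=\tau_p(0,z_p)\) for a dense set of \(z_0\).

CG contracts the \(A'^{-1}\)-norm of the gradient by a uniform factor less than one, and \(\tau_p\) is homogeneous of positive degree. Taking suprema over the unit ball gives \(\tau_p(0,\cdot)=0\). The forms \(q_{-1},\dots,q_p\) are algebraically independent on \(\nu-1\ge p+2\) coordinates, so \(h\) does not involve \(q_p\).

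*Step 5: multiple eigenvalues.* Choose one unit vector in each eigenspace, and let \(V\) be their span. The restriction \(h|_V\) satisfies (10), so it equals a polynomial \(H_V\) in the stated forms. This polynomial is determined by the restriction of \(h\) to the span of any \(\nu-1\) of the chosen vectors. Replacing one vector at a time shows that \(H_V\) is independent of \(V\). These subspaces cover \(\mathbb R^n\). ∎

Lemmas 3 and 4 will settle \(p\le1\). For longer windows, we must also exclude \(q_1,\dots,q_{p-1}\). Through Lemma 7, assume that \(p\ge2\), \(\nu\ge5p+3\), and the window is exact at all points near zero.

We claim that \(F\circ U=F\) for every orthogonal \(U\) commuting with \(A\). Otherwise, let \(h\) be the first Taylor term of \(F\) that is not invariant. Lemmas 3 and 4 show that \(h\circ U-h\) is invariant. Hence
\[
h\circ U^j=h+j(h\circ U-h).
\]
The left side is bounded in \(j\), a contradiction.

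In particular, \(\nabla F\) preserves a subspace \(V\) as in Step 5, since \(F\) is invariant under reflection in \(V\). We restrict to \(V\), so that \(n=\nu\) and \(A\) is diagonal with increasing entries. Then \(F\) is even in each coordinate, and
\[
\partial_cF(g)=R_c(g)\,g(c)
\]
with \(R_c\) analytic, where \(g(c)\) denotes coordinate \(c\).

Put \(m=p+1\) and \(\Pi(\lambda)=\prod_{e\le m}(\lambda-\lambda_e)\). Let \(E\) be the span of the first \(m\) coordinate vectors, and let \(E^\circ\) consist of its points with \(m\) nonzero entries. For \(v\in E^\circ\) and small \(\varepsilon\), the trajectory of \(F_\varepsilon\) from \(g_0=v\) stays in \(E\). Its gradients \(\bar g_k=\bar g_k(\varepsilon,v)\), \(k<m\), form an orthogonal basis of \(E\), and \(\bar g_m=0\). At \(\varepsilon=0\), we have \(\bar g_k=r_k(A)v\), where \(r_k\) is the CG residual polynomial of degree \(k\) and \(r_m=\Pi/\Pi(0)\).

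**Lemma 5.** *For \(0\le k<m\), there are polynomials \(M_k,N_k\) in \(\lambda\) of degree at most \(m+p\), with coefficients analytic in \((\varepsilon,v)\), such that \(N_k(0)=0\) and*
\[
M_k(\lambda_c)=R_c(\varepsilon\bar g_k)N_k(\lambda_c)\qquad(c>m), \tag{15}
\]
\[
M_{k+1}=M_k+\sum_{i\le k}\xi_{ki}N_i,\qquad M_m=\Pi. \tag{16}
\]
*The scalars \(\xi_{ki}\) are analytic in \((\varepsilon,v)\). At \(\varepsilon=0\), we have \(\xi_{kk}\ne0\), \(M_k=\Pi(0)r_k\), and \(N_k=\Pi(0)\lambda r_k\).*

*Proof.* Start from \(g_0=(v,\eta,\dots,\eta)\) with \(\eta\) small. By symmetry, the \(E\)-components of the trajectory are even in \(\eta\), and the other components are odd. For \(k\le m\), write the latter components of \(g_k\) and \(x_k\) as \(\eta\gamma_k+O(\eta^3)\) and \(\eta\chi_k+O(\eta^3)\). The vectors \(\gamma_k,\chi_k\) are analytic in \((\varepsilon,v)\), and
\[
\chi_k(c)=R_c(\varepsilon\bar g_k)\gamma_k(c). \tag{17}
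\]
At \(\varepsilon=0\), we have \(\gamma_k(c)=r_k(\lambda_c)\). Thus \(\gamma_m\) has no zero entries for small \(\varepsilon\).

Fix such an \(\varepsilon\). We claim that, for \(m\le k\le\nu\),
\[
g_k=\big(\eta^2\zeta_k+O(\eta^4),\ \eta\gamma_k+O(\eta^3)\big),\qquad x_k=Bg_k+O(\eta^3), \tag{18}
\]
where \(\gamma_m,\dots,\gamma_\nu\) are the linear CG gradients for \(A\) on \(E^\perp\).

Indeed, by induction \(G_{k-1}\) has the basis \(g_0,\dots,g_{m-1},g_m/\eta,\dots,g_{k-1}/\eta\), which is analytic and independent at \(\eta=0\). The minimizer \(x_k\) on \(x_m+G_{k-1}\) is therefore analytic in \(\eta\) and vanishes at \(\eta=0\). The limit of \(x_k/\eta\) minimizes \(x^TAx\) on \(\chi_m+E+\operatorname{Span}\{\gamma_m,\dots,\gamma_{k-1}\}\). Together with parity, this proves (18).

For \(c>m\), define \(\Gamma_c\in E\) by \(\bar g_i^T\Gamma_c=\gamma_i(c)\), \(i<m\). For \(i<m\le k\), the terms of order \(\eta^2\) in \(g_i^Tg_k=0\) give \(\zeta_k=-\sum_c\gamma_k(c)\Gamma_c\). Hence
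\[
\lim_{\eta\to0}\frac{g_i^Tx_k}{\eta^2}=\bar g_i^TZ_k,\qquad
Z_k=\sum_{c>m}\gamma_k(c)\big(\lambda_c^{-1}\Gamma_c-B\Gamma_c\big).
\]

Divide every entry in \(\mu_{imk}=0\) by \(\eta^2\), pass to the limit, and apply Lemma 2 with \(j=m\) and \(N=\nu\). We obtain a vector \(z\in E\) such that
\[
Z_k=(\gamma_k^T\chi_m)\,z\qquad(m+p\le k\le\nu-1).
\]
Thus, for each \(e\le m\), the vector with entries
\[
(\lambda_c^{-1}-\lambda_e^{-1})\Gamma_c(e)-z(e)\chi_m(c)\qquad(c>m)
\]
is orthogonal to \(\gamma_{m+p},\dots,\gamma_{\nu-1}\). It therefore belongs to \(\operatorname{Span}\{\gamma_m,\dots,A^{p-1}\gamma_m\}\). Since \(\gamma_m=A\chi_m\), there is a polynomial \(P_e\) of degree at most \(p\) with
\[
\Gamma_c(e)=\chi_m(c)\,\frac{\lambda_c\lambda_eP_e(\lambda_c)}{\lambda_e-\lambda_c}.
\]
Taking inner products with \(\bar g_k\) gives
\[
\gamma_k(c)=\chi_m(c)\frac{N_k(\lambda_c)}{\Pi(\lambda_c)}\qquad(k<m),
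\]
where \(\deg N_k\le m+p\) and \(N_k(0)=0\).

Let \(\xi_{ki}\) be the value of \(g_i^Ts_k/\|g_i\|^2\) at \(\eta=0\). Then \(\chi_{k+1}-\chi_k=\sum_{i\le k}\xi_{ki}\gamma_i\). Defining \(M_k\) backward by (16), we get \(\chi_k(c)=\chi_m(c)M_k(\lambda_c)/\Pi(\lambda_c)\). Now (17) gives (15).

Analyticity of the coefficients and their values at \(\varepsilon=0\) follow by interpolation at the \(\nu-m>m+p\) nodes \(\lambda_c\). Finally, \(\xi_{kk}\ne0\) at \(\varepsilon=0\) by (7). ∎

The next lemma uses the classical electrostatic argument of Stieltjes; see [17].

**Lemma 6.** *For \(k<m\), the image of the rational map \(v\mapsto\bar g_k(0,v)\) contains \(E^\circ\), and preimages of null sets are null.*

*Proof.* The case \(k=0\) is immediate. Otherwise, given \(z\in E^\circ\), maximize \(\sum_{e\le m}z(e)^2\log|\pi(\lambda_e)|\) over monic polynomials \(\pi\) of degree \(k\) with one root in each of \((\lambda_1,\lambda_2),\dots,(\lambda_k,\lambda_{k+1})\). The objective tends to \(-\infty\) at the boundary of this bounded open set. At a maximizer,
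\[
\sum_{e\le m}\frac{z(e)^2\lambda_e^l}{\pi(\lambda_e)}=0\qquad(0\le l<k).
\]
Put \(r=\pi/\pi(0)\) and \(v=r(A)^{-1}z\). Then \(z=r(A)v\) is orthogonal to \(v,\dots,A^{k-1}v\), so \(z=\bar g_k(0,v)\).

By Sard's theorem, the Jacobian determinant is not identically zero. Being rational, it is nonzero almost everywhere, which proves the second claim. ∎

We now regard \(M_k,N_k\) as polynomials whose coefficients are power series in \(\varepsilon\). The next proof uses Newton polygon valuations. An excess of degree in one ratio \(M_k/N_k\) would recur in all \(m\) ratios, whereas Lemma 5 allows a total excess of only \(p<m\).

**Lemma 7.** *For almost every \(v\), we have \(\deg N_{m-1}=m\) and \(\deg M_{m-1}\le m\).*

*Proof.* For a nonzero polynomial \(P\) and \(\omega>0\), expand \(P(\varepsilon^{-\omega}\lambda)\) in powers of \(\varepsilon\). Let \(\operatorname{ord}_\omega P\) be the lowest exponent, and let \(\deg_\omega P\) be the degree in \(\lambda\) of its coefficient. Both quantities are additive under products and depend only on the orders in \(\varepsilon\) of the coefficients of \(P\). As a function of \(\omega\), \(\operatorname{ord}_\omega P\) is continuous and piecewise linear, with right derivative \(-\deg_\omega P\).

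We first show that, for almost every \(v\), the differences
\[
\phi(\omega)=\operatorname{ord}_\omega M_k-\operatorname{ord}_\omega N_k,\qquad
\psi(\omega)=\deg_\omega M_k-\deg_\omega N_k
\]
do not depend on \(k<m\).

Let \(\tilde M_k,\tilde N_k\) be \(M_0,N_0\) with \(v\) replaced by \(\bar g_k(\varepsilon,v)\). By Lemma 6, they are defined for almost every \(v\). By (15), the polynomial \(M_k\tilde N_k-\tilde M_kN_k\) vanishes at all \(\lambda_c\), \(c>m\). It also vanishes at zero. It thus has at least \(4p+3\) roots and degree at most \(4p+2\), so it is zero.

Each coefficient of \(M_0\) or \(N_0\) has an expansion \(\sum_j\varepsilon^ja_j(v)\). The functions \(a_j\) are analytic on \(E^\circ\) and even in each variable. Hence each is identically zero or nonzero almost everywhere. By Lemma 6, for almost every \(v\), none of the nonzero functions \(a_j\) vanishes at any of the points \(\bar g_k(0,v)\). The orders of the coefficients of \(\tilde M_k,\tilde N_k\) are then independent of \(k\). Additivity proves the claim.

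Now suppose that \(\phi(\omega)>0\). In (16), the term \(\xi_{kk}N_k\) has strictly smaller order than \(M_k\). It also has strictly smaller order than the earlier terms, because induction on \(k\) gives
\[
\operatorname{ord}_\omega N_i=\operatorname{ord}_\omega M_{i+1}>\operatorname{ord}_\omega N_{i+1}\qquad(i<k).
\]
Consequently \(M_{k+1}\) and \(N_k\) have the same order, and
\[
\deg_\omega M_{k+1}=\deg_\omega N_k=\deg_\omega M_k-\psi(\omega). \tag{19}
\]
Since \(\deg_\omega M_m=m\), summation gives
\[
m\,\psi(\omega)=\deg_\omega M_0-m\le p<m.
\]
The integer \(\psi(\omega)\) is therefore nonpositive. In other words, \(\phi\) has nonnegative right derivative wherever it is positive.

The values of \(M_0,N_0\) at \(\varepsilon=0\) show that \(\phi(\omega)=\omega\) for small \(\omega\). Hence \(\phi\) is positive for every \(\omega>0\). For large \(\omega\), \(\deg_\omega\) is the ordinary degree, and (19) with \(k=m-1\) proves the lemma. ∎

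**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix an irredundant window of length \(p\). Suppose that \(A=\nabla^2f(x^*)\) has at least \(p+3\) distinct eigenvalues if \(p\le1\), and at least \(5p+3\) if \(p\ge2\). The following are equivalent.*

*(a) The window is exact at every point of a neighborhood of \(x^*\).*

*(b) For every \(x\in\mathbb R^n\), \(x-x^*\in\operatorname{Span}\{A^{-1}\nabla f(x),\nabla f(x)\}\).*

*(c) The two-term window \(\operatorname{Span}\{g_k,s_{k-1}\}\) is exact at every point of \(\mathbb R^n\).*

*Proof.* Lemma 1 shows that (b) implies (c), and (c) clearly implies (a).

Assume (a). We show by induction that each homogeneous Taylor term of \(F\) is a polynomial in \(q_{-1},q_0\). Suppose that this holds below degree \(D\ge3\), and let \(h\) be the term of degree \(D\). The sum of the lower terms is admissible, so Lemmas 3 and 4 apply to \(h\).

*Case I. \(p\le1\).* Lemma 4 gives the required form directly.

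*Case II. \(p\ge2\).* We have \(h=H(q_{-1},\dots,q_{p-1})\). Put \(\tau_l=2\,\partial H/\partial q_l\). Choose \(v\) as in Lemma 7, and let \(z=\bar g_{m-1}(0,v)\). Then
\[
R_c(\varepsilon\bar g_{m-1})=\frac{a(\varepsilon)}{\lambda_c}+\sigma(\varepsilon)+\varepsilon^{D-2}\sum_{l=1}^{p-1}\tau_l(z)\lambda_c^l+O(\varepsilon^{D-1}),
\]
where \(a,\sigma\) are analytic and independent of \(c\). By (15), the polynomial
\[
\lambda M_{m-1}-(a+\sigma\lambda)N_{m-1}-\varepsilon^{D-2}N_{m-1}\sum_{l=1}^{p-1}\tau_l(z)\lambda^{l+1}
\]
is \(O(\varepsilon^{D-1})\) at every \(\lambda_c\), \(c>m\). Its degree is at most \(m+p<\nu-m\), so all its coefficients are \(O(\varepsilon^{D-1})\).

By Lemma 7, the first two terms have degree at most \(m+1\). At \(\varepsilon=0\), \(N_{m-1}\) has degree exactly \(m\). Comparing the highest coefficients gives \(\tau_l(z)=0\) for every \(l\ge1\). By continuity and Lemma 6, these \(\tau_l\) vanish on \(E\). The \(p+1\) forms \(q_{-1},\dots,q_{p-1}\) are algebraically independent on \(E\). Hence \(H\) depends only on \(q_{-1},q_0\).

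This completes the induction. Near zero, we now have
\[
x\wedge B\nabla f(x)\wedge\nabla f(x)=0,\qquad f(Ux)=f(x)
\]
for every orthogonal \(U\) commuting with \(A\). By analyticity, both identities hold on \(\mathbb R^n\).

The first identity gives (6) whenever \(g=\nabla f(x)\) and \(Bg\) are independent. If \(g=0\), then \(x=0\). If \(g\) is an eigenvector, take \(U\) equal to the identity on \(\mathbb Rg\) and its negative on \(g^\perp\). Then \(\nabla f(Ux)=g\). Injectivity of \(\nabla f\) gives \(Ux=x\), so \(x\in\mathbb Rg\). This proves (b). ∎

For the subspace (4), four distinct eigenvalues thus suffice. The bound for \(p=1\) cannot be lowered in general, because \(\operatorname{Span}\{g_k,s_{k-1},s_{k-2}\}\) is exact for every \(f\) on \(\mathbb R^3\).

If exactness is required for all right-hand sides of \(\nabla f(x)=b\), analyticity is unnecessary.

**Theorem 2.** *Let \(f\in C^3(\mathbb R^n)\) satisfy Assumption 1, and fix an irredundant window of length \(p\). Suppose that \(\nabla^2f\) has at least \(p+3\) distinct eigenvalues at some point. If, for every \(y\), the window is exact for \(f(x)-\nabla f(y)^Tx\) at all points near \(y\), then \(f\) is quadratic.*

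*Proof.* Let \(\mathcal U\) be the nonempty open set on which the Hessian has at least \(p+3\) distinct eigenvalues. Fix \(y\in\mathcal U\), and translate the perturbed function so that its minimizer and minimum value are zero. Let \(F\) be its conjugate, and let \(h\) be the cubic Taylor term of \(F\).

Then \(\nabla F_\varepsilon(g)=Bg+\varepsilon w_\varepsilon(g)\), where \(B=\nabla^2f(y)^{-1}\) and \(w_\varepsilon\to\nabla h\) in \(C^1\) on bounded sets. Exactness and (11) give (10). Since \(h\) has odd degree, Lemma 4 gives \(h=0\). Hence the third derivative of \(f\) vanishes at \(y\).

The Hessian is therefore constant on each component of \(\mathcal U\), and also on its closure. Each component is thus both open and closed, so it equals \(\mathbb R^n\). ∎

## 5. A Smooth Example

We now show that the third vector in (4) does enlarge the class when \(f\) is only smooth.

**Theorem 3.** *Let \(A\) be symmetric positive definite with at least three distinct eigenvalues. There is a \(C^\infty\) function satisfying Assumption 1, with Lipschitz gradient and \(\nabla^2f(x^*)=A\), for which the window (4) is exact at every starting point, while the two-term window is not exact at some starting point.*

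*Proof.* Put \(Q(x)=\frac12x^TAx\). For \(g\ne0\), the minimum of \(Q\) on the line \(Bg+\mathbb Rg\) is
\[
\ell(g)=\frac12\left(g^TBg-\frac{\|g\|^4}{g^TAg}\right).
\]
Thus \(\bar\ell=\sup_{0<\|g\|\le1}\ell(g)<\frac12\|B\|\). Choose \(\ell_0>0\) so that \(Q(x)\le\ell_0\) implies \(\|Ax\|<\frac12\).

For \(g\ne0\) and small \(c\), define
\[
N(g)=\tfrac12\|g\|^2,\qquad
Z(g,c)=cN(g)\log\frac{g^T(B+c\,\mathrm{Id})^{-1}g}{\|g\|^2},\qquad
P=\partial_cZ.
\]
The pair \((N(g),P(g,0))\) determines \(\|g\|\) and the Rayleigh quotient \(g^TAg/\|g\|^2\).

Choose a full vector \(\bar g\), with \(\|\bar g\|<1\), close to a unit eigenvector for the smallest eigenvalue of \(A\). Choose \(H\in C_c^\infty(\mathbb R^2)\) supported near \((N(\bar g),P(\bar g,0))\), with \(\partial_2H\ne0\) at that point. We can arrange that, on the compact set
\[
K=\{g\ne0:(N(g),P(g,0))\in\operatorname{supp}H\},
\]
we have
\[
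\tfrac12<\|g\|<1,\qquad \tfrac12g^TBg>\bar\ell,\qquad \ell(g)<\ell_0. \tag{20}
\]

For small \(\theta>0\), the equation
\[
c=\theta\,\partial_2H\big(N(g),P(g,c)\big)
\]
has a unique small solution \(c=c(g)\), which is smooth on \(\frac12\le\|g\|\le1\). At this solution, put
\[
h=Z-cP+\theta H(N,P).
\]
Both \(c\) and \(h\) vanish outside \(K\), and we extend them by zero. They are \(O(\theta)\) in \(C^2\). The equation for \(c\) gives
\[
\nabla h(g)=\nabla_gZ(g,c)+\theta\,\partial_1H(N,P)\,g, \tag{21}
\]
where \(\nabla_g\) is taken at fixed \(c\).

Let \(\varphi\) be smooth, convex, and nondecreasing on \([0,1)\). Take it to be zero on a neighborhood of \([0,\max_K\|g\|]\) and to tend to infinity at 1. Define \(f\) as the conjugate of
\[
F(g)=\tfrac12g^TBg+\varphi(\|g\|)+h(g),\qquad\|g\|<1.
\]
For small \(\theta\), \(F\) is strongly convex, and its gradient is a diffeomorphism onto \(\mathbb R^n\). Hence \(f\) has the stated regularity. Moreover, \(f\le Q+O(\theta)\) everywhere, and \(f=Q\) on \(\{\|Ax\|\le\frac12\}\). By convexity, \(\{f<\ell_0\}=\{Q<\ell_0\}\).

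*Case I. \(g_0\notin K\).* The line \(x_0+\mathbb Rg_0\) passes through \(Bg_0\). Hence \(f(x_k)\le\bar\ell+O(\theta)\) for all \(k\ge1\). At a point with gradient \(g\in K\), the value of \(f\) is \(\frac12g^TBg+O(\theta)\). By (20), for small \(\theta\) no iterate has its gradient in \(K\). All iterates therefore satisfy (6), and Lemma 1 gives exactness.

*Case II. \(g_0\in K\).* By (20), for small \(\theta\) the minimum of \(Q\) on \(x_0+\mathbb Rg_0\) is less than \(\ell_0\). Its minimizer is therefore \(x_1\), and \(x_k=Bg_k\) for every \(k\ge1\). Put
\[
c=c(g_0),\qquad z=(B+c\,\mathrm{Id})^{-1}g_0,\qquad \rho=\frac{\|g_0\|^2}{g_0^Tz}.
\]
Equation (21) and the identity \(cz=g_0-Bz\) give
\[
x_0\in Bg_0+c\rho z+\mathbb Rg_0=B(g_0-\rho z)+\mathbb Rg_0.
\]
Since \(g_0-\rho z\) is orthogonal to \(g_0\), it equals \(g_1\). It follows that
\[
Bg_0=x_1+(\rho-c)g_0+cg_1. \tag{22}
\]

Let \(b_k=g_k^Tx_0=2Q(x_k)\) for \(k\ge1\). As in (7), \(g_j^Tx_k=b_k\) for \(1\le j\le k\). By (22),
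\[
g_0^Tx_1=b_1+c\|g_1\|^2,\qquad g_0^Tx_k=b_k\quad(k\ge2).
\]
Thus (8) holds with \(\hat g_j=g_j\) for \(k\ge2\), and \(s_k\in\operatorname{Span}\{g_k,s_{k-1}\}\) for \(k\ge3\). For \(k\le1\), the window is all of \(G_k\).

It remains to consider \(k=2\) when \(g_2\ne0\). We have
\[
g_0^Ts_1=b_2-b_1-c\|g_1\|^2,\qquad g_1^Ts_1=b_2-b_1. \tag{23}
\]
Comparison with a gradient step gives \(b_1-b_2\ge\|g_1\|^2/\|A\|\). For small \(\theta\), we have \(|c|<1/\|A\|\), so \(g_0^Ts_1\ne0\). Hence \(\operatorname{Span}\{g_2,s_1,g_1\}=G_2\), and (4) is exact.

Finally, take \(g_0=\bar g\). For small \(\theta\), we have \(c\ne0\). Also \(g_2\ne0\), by continuity from linear CG, because \(\bar g\) is full and \(\nu\ge3\). Formula (8) gives \(g_0^Ts_2=g_1^Ts_2\ne0\), whereas the two numbers in (23) differ. Therefore \(s_2\notin\operatorname{Span}\{g_2,s_1\}\). ∎

## 6. Conclusion

For analytic objectives satisfying Assumption 1 and the eigenvalue bound of Theorem 1, an irredundant window of any length reproduces the optimal iterates from all starting points on exactly the same functions as the CG plane. In particular, the previous gradient in (4) does not enlarge this class once the Hessian at the minimizer has four distinct eigenvalues. For \(C^\infty\) objectives, it does.

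These results concern exact reproduction of (3). They do not compare the speed of methods that fail to reproduce it, and they do not characterize finite termination alone. Two cases remain open. The first is the range \(p+3\le\nu<5p+3\) for \(p\ge2\) in Theorem 1. The second is that of redundant windows, such as the span of two or more consecutive quasi-Newton pairs together with \(g_k\). The multiple recursions of Barth and Manteuffel [18] for linear systems suggest that such windows may admit a larger class.
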